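# How Tall Are the Spikes That Composite Steps Leave in the Bi-Conjugate Gradient Algorithm?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The composite step BCG algorithm (CSBCG) of Bank and Chan removes some, but not all, of the spikes in the residual history of BCG. We determine the size of the remaining spikes in exact arithmetic, for a standard Gaussian shadow vector and any fixed real nonsingular matrix and nonzero initial residual. The probability that m given consecutive residuals, after the initial one and before termination, all exceed t in norm is asymptotic to Ct^{-(m+1)/2} with C > 0. The limiting shape of such a spike depends only on m. Thus each of these BCG residuals has infinite mean, while the largest CSBCG residual has finite mean and, if termination takes at least three steps, infinite variance. For diagonalizable matrices we also prove that the expected CSBCG residual obeys the GMRES eigenvalue bound, with a delay of two steps. The extra factor is polynomial in the step number and in two condition numbers, and does not depend on the dimension.

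**Key Words.** Biconjugate Gradients, Composite Steps, Look-Ahead, Heavy Tails.

**AMS(MOS) subject classification.** 65F10, 15B05, 60E15

## 1. Introduction

The Bi-Conjugate Gradient (BCG) method solves nonsymmetric systems with short recurrences, at the price of an irregular residual history. Large intermediate iterates limit the accuracy that can be attained in floating point arithmetic [12]. Bank and Chan [1] proposed to pass over an iterate, by a 2×2 step, whenever its residual norm exceeds those of both neighbors. They observed that some spikes survive. Look-ahead methods [10, 15] allow longer steps and are more complicated.

We ask how tall the surviving spikes are, and what is gained by each further unit of step length. The initial shadow residual is a free parameter of BCG, and we take it to be Gaussian.

For this choice it is known that exact breakdown has probability zero; see Joubert [14] and Yeung [18], and Eberly and Kaltofen [8] for finite fields. This gives no rate for near breakdowns. The companion paper [2] proves a best approximation property of CSBCG, with constants that depend on the Lanczos process actually generated. Bounds on the better of two consecutive Galerkin residuals are known for symmetric matrices [13], and bounds on the best residual so far are known for the full orthogonalization method [6]. Both concern orthogonal projections. The analysis of elimination without pivoting in [16] perturbs every matrix entry, whereas here one random vector determines all the pivots. We know of no earlier determination of the probability of several consecutive near breakdowns.

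If one large residual has probability of order 1/t, one might expect t^{-m} for m in a row. The correct order is t^{-(m+1)/2}, for every real nonsingular matrix, diagonalizable or not, and at every stage before termination. The first two steps show why. With cᵢ = r̃₀ᵀAⁱr₀, their pivot determinants are c₁ and c₁c₃ − c₂². When c₁ is of order 1/t, the second determinant is equally small as soon as c₂ is of order t^{-1/2}. The main work is to show that no degenerate configuration gives a heavier tail.

The constant in this law depends on the problem. For diagonalizable matrices we therefore also prove a bound with explicit dependence on the data. It shows that CSBCG converges in the mean at the rate of the GMRES eigenvalue bound, up to polynomial factors. No such statement can hold for BCG, whose mean residual is infinite.

Section 2 expresses the residual peaks in terms of consecutive residuals. Section 3 estimates runs of small pivots. Section 4 proves the tail law, and Section 5 proves convergence in the mean. Section 6 works out the shape of a spike of width two. We assume exact arithmetic throughout. The results do not cover the choice r̃₀ = r₀.

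## 2. Spikes of the BCG Algorithm

Let A be a real nonsingular N×N matrix, let r₀ ≠ 0, and let g = r̃₀ be standard Gaussian. Write

K_k = span(r₀, …, A^{k−1}r₀), K*_k = span(g, …, (Aᵀ)^{k−1}g), d = dim K_N,

and ℓ(f) = gᵀf(A)r₀. The BCG residual is defined by r_k ∈ r₀ + AK_k and r_k ⊥ K*_k. Equivalently, r_k = φ_k(A)r₀, where deg φ_k ≤ k, φ_k(0) = 1 and ℓ(φ_k zⁱ) = 0 for 0 ≤ i < k. Almost surely r₀, …, r_d exist, and r_d = 0. This also follows from Lemma 4.1.

Having computed r_{k−1}, CSBCG skips r_k exactly when [1, (5)]

$$\|r_k\|>\max\{\|r_{k-1}\|,\|r_{k+1}\|\}.\tag{2.1}$$

To compare it with longer steps, let R_m be the minimum of max_i ‖r_{k_i}‖ over all sequences 0 = k₀ < … < k_p = d with gaps at most m. No rule with steps of length at most m can have a peak below R_m.

**Lemma 2.1.** *If d > m, then*

$$R_m=\max\Big\{\|r_0\|,\ \max_{1\le n\le d-m}\ \min_{n\le k<n+m}\|r_k\|\Big\}.$$

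*The largest BCG residual norm is R₁, and the largest CSBCG residual norm is R₂.*

*Proof.* Every admissible sequence meets every set of m consecutive indices. Jumping always to the smallest of the next m residuals attains the stated value.

Two adjacent indices cannot both satisfy (2.1), so CSBCG skips precisely the indices that satisfy it. Every other ‖r_k‖ with 0 < k < d is the minimum of a consecutive pair. □

For a sequence η = (η₀, η₁, …), let H_j(η) = (η_{i+l})_{0≤i,l<j}. We use one fact repeatedly. If η₀ = … = η_{i−1} = 0, then det H_{i+1} = ±η_i^{i+1}. Hence

$$H_1,\dots,H_h\text{ are all singular}\iff\eta_0=\dots=\eta_{h-1}=0.\tag{2.2}$$

## 3. Runs of Small Pivots

We call real N×N matrices (S, G) a *Hessenberg pair* if S is unreduced upper Hessenberg, G is nonsingular, and T = GSG⁻¹ is lower Hessenberg. A subscript k on a square matrix denotes its leading k×k submatrix. Put γ_k = σ_min(G_k) and γ₀ = 1. The index k is *regular* if γ_k > 0, and *singular* otherwise. The indices 0 and N are regular.

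We allow T to be reduced, because this will make the relevant set of pairs compact. The geometry is that of Hessenberg varieties [7] and of the singularities of the Toda lattice [9, 4]. The Hankel structure of the Schur complement below is classical [11].

**Lemma 3.1.** *Suppose that, for a given pair, a and a+h+1 are regular and a+1, …, a+h are singular, with h ≥ 1. There are functions η₀, η₁, … of the entries of (S, G), analytic near this pair, with the following properties.*

1. *At the given pair, η₀ = … = η_{h−1} = 0 and η_h ≠ 0.*
2. *For nearby pairs and 1 ≤ j ≤ h, σ_min(H_j(η)) ≤ Cγ_{a+j}.*
3. *At the given pair, the derivatives of (η₀, …, η_{h−1}) in the directions (δS, δG) = (0, GSʲ), 1 ≤ j ≤ h, are linearly independent.*

*Proof.* We first show that T_{k,k+1} = 0 forces k to be regular. In that case the matrix F formed by the first k rows of G satisfies FS = T_kF. So ker F is S-invariant, of dimension N−k. If G_k were singular, ker F would contain a nonzero vector supported in the first k positions. Since S is unreduced, that vector would generate a Krylov space of dimension at least N−k+1, a contradiction.

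Now factor

$$G=L(G_a\oplus G')U,\qquad L=\begin{pmatrix}I&0\\ *&I\end{pmatrix},\qquad U=\begin{pmatrix}I&*\\0&I\end{pmatrix}.$$

The matrices S̃ = USU⁻¹ and T̃ = L⁻¹TL are Hessenberg, with the subdiagonal of S and the superdiagonal of T respectively. Their trailing blocks satisfy G′S′ = T′G′. Define ηᵢ = e₁ᵀG′S′ⁱe₁.

Let B have columns S′ⁱe₁, and let B̃ have rows e₁ᵀT′ⁱ, for 0 ≤ i < N−a. Then B is nonsingular and upper triangular, and B̃ is lower triangular. By the first paragraph, B̃_{h+1} is nonsingular. Since H_j(η) = B̃_jG′_jB_j, assertion 1 follows from (2.2). Assertion 2 follows from the boundedness of H_j and the formula

$$G_{a+j}^{-1}=U_{a+j}^{-1}\big(G_a^{-1}\oplus B_jH_j(\eta)^{-1}\tilde B_j\big)L_{a+j}^{-1}.\tag{3.1}$$

For assertion 3, let wᵀ be the first row of G′. We have (η₀, η₁, …) = wᵀB, so w₁ = … = w_h = 0 ≠ w_{h+1} at the given pair. It therefore suffices to differentiate (w₁, …, w_h).

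The variation of the Schur complement is δG′ = (L⁻¹δG U⁻¹)₂₂. For δG = GSʲ this gives δw_l = wᵀ(S̃ʲ)₂₂e_l. As S̃ is unreduced Hessenberg, δw_l is zero for l+j ≤ h and nonzero for l+j = h+1. The matrix of derivatives is thus anti-triangular and nonsingular. □

Consider matrices (S, G)(x, ω), real analytic near (x₀, ω₀), that form a Hessenberg pair whenever the parameter ω lies in a given set Ω containing ω₀. We call this family *full* if the range of ∂ₓ(S, G) at (x₀, ω₀) contains (0, GSʲ) for 1 ≤ j < N. Lebesgue measure is written vol.

**Lemma 3.2.** *Let I = {n, …, n+m−1} ⊂ {1, …, N−1}, and let k₊ be n−1 or n+m. For a full family there are a neighborhood 𝒰 of (x₀, ω₀) and a constant C such that, for all ω ∈ Ω and 0 < ε ≤ δ ≤ ∞,*

$$\operatorname{vol}\{x:(x,\omega)\in\mathcal U,\ \gamma_k<\varepsilon\ (k\in I),\ \gamma_{k_+}<\delta\}\le C\varepsilon^{(m+1)/2}\min(1,\delta)^{1/4}.$$

*Proof.* Let h be the length of the maximal run of singular indices containing I at the base point. Put h = 0 if I contains a regular index. We use induction on h, for all N and all families at once.

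If h = 0, the set is empty for small ε, and the bound is trivial for other ε. So let the run be a+1, …, a+h, with h ≥ m. If k₊ is regular, the set is empty for small δ, and it suffices to treat δ = ∞.

*Coordinates.* By Lemma 3.1 and the inverse function theorem, we may replace h of the coordinates of x by ξ = (η₀, …, η_{h−1}). Collect the remaining coordinates and ω into a parameter ω′, with base value ω′₀. By Fubini's theorem and Lemma 3.1(2), it suffices to bound, uniformly in ω′, the volume of the set E of small ξ for which

σ_min(H_{k−a}(η)) < ε for k ∈ I, and σ_min(H_{k₊−a}(η)) < δ.

The last condition is omitted when δ = ∞.

*Rescaling.* For y = (y₀, …, y_{h−1}) put

$$(\Delta_sy)_i=s^{h-i}y_i,\qquad |y|_*=\max_i|y_i|^{1/(h-i)},\qquad \hat\eta_i=s^{i-h}\eta_i(\Delta_sy,\omega').$$

Then det Δ_s = s^{h(h+1)/2}. The functions η̂ᵢ are analytic through s = 0. At s = 0 they form the sequence (y₀, …, y_{h−1}, c, 0, 0, …), with c = η_h(0, ω′) ≠ 0. With D_j = diag(1, s, …, s^{j−1}) and 0 < s ≤ 1,

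$$H_j(\eta)^{-1}=s^{-h}D_jH_j(\hat\eta)^{-1}D_j,\qquad \sigma_{\min}(H_j(\hat\eta))\le s^{-h}\sigma_{\min}(H_j(\eta)).\tag{3.2}$$

Let Σ = {1/2 ≤ |y|_* ≤ 1}. By (2.2), at each y ∈ Σ one of H₁(η̂), …, H_h(η̂) is nonsingular.

*The case h = m.* Here k₊ is regular. By compactness, max_{j≤m} σ_min(H_j(η̂)) is bounded below on Σ, for small s and ω′ near ω′₀. Taking s = |ξ|_* in (3.2), we obtain

$$\xi\in E\ \Longrightarrow\ |\xi|_*^m\le C\varepsilon.\tag{3.3}$$

This region has volume O(ε^{(m+1)/2}).

*The case h > m.* Put

Ĝ = H_{h+1}(η̂), Ŝ = Ĝ⁻¹(η̂_{i+l+1})_{0≤i,l≤h}.

For small s, Ĝ is nonsingular, Ŝ is a companion matrix, and ĜŜĜ⁻¹ = Ŝᵀ. So these are Hessenberg pairs, with variable y and parameter (s, ω′).

At s = 0, Ŝ is the nilpotent shift for every y, and ĜŜʲ = (η̂_{i+l+j}). This is the derivative of Ĝ in the direction δyᵢ = η̂_{i+j}. Thus the family is full at each point (y, 0, ω′₀). For y ∈ Σ, all its runs of singular indices are shorter than h.

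Apply the induction hypothesis to a finite cover of Σ. For s ≤ s₀ and ω′ near ω′₀, (3.2) gives

$$\operatorname{vol}(E\cap\Delta_s\Sigma)\le Cs^{h(h+1)/2}(s^{-h}\varepsilon)^{(m+1)/2}s^{-h/4}\min(1,\delta)^{1/4}.$$

The exponent of s is h(h−m)/2 − h/4, which is positive. Summing over s = 2⁻ⁱs₀ completes the induction. □

## 4. The Height and Shape of the Spikes

The residuals depend only on the restriction of A to K_d and on the projection of g onto K_d, which is again standard Gaussian. In this section we may therefore assume d = N. Then g is almost surely cyclic for Aᵀ. We fix I = {n, …, n+m−1} ⊂ {1, …, N−1} and put a = n−1.

Let V be an orthogonal matrix whose first k columns span AK_k for each k, and let S = VᵀAV. For cyclic g, let W be any matrix whose first k columns span K*_k for each k. Then (S, G), with G = WᵀV, is a Hessenberg pair, and

$$r_k=r_0-V^{(k)}G_k^{-1}W^{(k)T}r_0,\tag{4.1}$$

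where the superscript selects the first k columns.

Let γ_k(g) be the value of γ_k when W is orthogonal. It is the cosine of the largest angle between K*_k and AK_k, and (4.1) gives

$$\|r_k\|\le 2\|r_0\|/\gamma_k(g).\tag{4.2}$$

Define

F_ε = {g cyclic : γ_k(g) < ε for all k ∈ I},

𝒪 = {g cyclic : γ_{n−1}(g) > 0 and γ_{n+m}(g) > 0}.

**Lemma 4.1.** *We have P(F_ε) ≤ Cε^{(m+1)/2}. Moreover, for every ι > 0 there is a compact set 𝒦 ⊂ 𝒪 such that P(F_ε∖𝒦) ≤ ιε^{(m+1)/2} for all small ε.*

*Proof.* The set Ω of orthogonal G that form a Hessenberg pair with S is compact. Put Φₓ(z) = 1 + x₁z + … + x_{N−1}z^{N−1}. The family (S, GΦₓ(S)), with parameter G ∈ Ω, is full at x = 0. By compactness, Lemma 3.2 holds with one constant and one ball ℬ about x = 0, for all G ∈ Ω. We shrink ℬ so that ‖Φₓ(A) − I‖ ≤ 1/2 on it.

Let g be cyclic and gₓ = Φₓ(A)ᵀg. For the orthogonal bases we have Φₓ(A)ᵀW(g) = W(gₓ)R, with R upper triangular and ‖R‖ ≤ 2. Hence G(g)Φₓ(S) = RᵀG(gₓ), and

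σ_min((G(g)Φₓ(S))_k) ≤ 2γ_k(gₓ).

Let F be the part of F_ε on which min(γ_{n−1}, γ_{n+m}) < δ, where δ ≥ ε. It follows that, uniformly in g,

$$\operatorname{vol}\{x\in\mathcal B:g_x\in F\}\le C\varepsilon^{(m+1)/2}\min(1,\delta)^{1/4}.\tag{4.3}$$

Let ϱ be the Gaussian density. For any Borel set F′, substitute gₓ for g and average over x. Since ‖gₓ‖ ≥ ‖g‖/2, we get

$$\mathbb P(F')\le C\int\operatorname{vol}\{x\in\mathcal B:g_x\in F'\}\,\varrho(g/2)\,dg.\tag{4.4}$$

Thus P(F) ≤ Cε^{(m+1)/2}min(1, δ)^{1/4}. The choice δ = ∞ gives the first assertion.

Next let

𝒦_β = {g : ‖g‖ ≤ 1/β and |det[g, Aᵀg, …, (Aᵀ)^{N−1}g]| ≥ β}.

Replacing g by gₓ multiplies this determinant by det Φₓ(A). So gₓ ∉ 𝒦_β implies g ∉ 𝒦_{Cβ}. By (4.3) and (4.4),

$$\mathbb P(F_\varepsilon\setminus\mathcal K_\beta)\le C\varepsilon^{(m+1)/2}\int_{g\notin\mathcal K_{C\beta}}\varrho(g/2)\,dg,$$

and the integral tends to zero with β. Take 𝒦 = 𝒦_β ∩ {γ_{n−1} ≥ δ, γ_{n+m} ≥ δ}, with β and δ small. □

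Let Z be the set of g ∈ 𝒪 for which every index in I is singular. For g ∈ Z, let π be the unique monic polynomial of degree a with ℓ(πzⁱ) = 0 for 1 ≤ i ≤ a.

**Lemma 4.2.** *There is a g ∈ Z with ℓ(π) ≠ 0.*

*Proof.* Let χ be the characteristic polynomial of A. Let [f] be the coefficient of z^{N−1} in the remainder of f modulo χ. Choose a real b ≠ 0 that is not an eigenvalue, and put Q = (z−b)^{N−a−m−1}.

Since r₀ is cyclic, there is a g with ℓ(f) = [fQz^{−a−1}], the inverse being taken modulo χ. The form ℓ(f₁f₂) is nondegenerate modulo χ, so g is cyclic.

The index k is singular exactly when fQ ≡ zᵃQ′ modulo χ for some f ≠ 0 and Q′ with deg f < k and deg Q′ < N−k. For a ≤ k ≤ a+m+1, both sides have degree below N and must be equal. Then zᵃ divides f and Q divides Q′, which is possible exactly when a < k ≤ a+m. Thus g ∈ Z.

Finally, ℓ(z^{a+i}) = [Qz^{i−1}] = 0 for 1 ≤ i ≤ a. So π = zᵃ, and ℓ(π) = [Q/z] = −Q(0)/χ(0) ≠ 0. □

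We now describe the limiting shape. Extend y ∈ ℝᵐ to the sequence (y₀, …, y_{m−1}, 1, 0, 0, …), and set

$$Y_j(y)=\big(H_j(y)^{-1}\big)_{11},\qquad \mathcal D_m=\{y:|Y_j(y)|>1\text{ for }1\le j\le m\}.$$

Each Y_j is defined almost everywhere. With h = m, it satisfies Y_j(Δ_sy) = s^{−m}Y_j(y). It is not identically zero, since its numerator is a Hankel determinant that is nonzero when y_j is the only nonzero entry among y₀, …, y_j. Homogeneity shows that 𝒟_m has positive volume. Together with (2.2), it also shows that 𝒟_m is bounded.

**Theorem 4.3.** *Let A be real and nonsingular, let r₀ ≠ 0, and let g be standard Gaussian. Suppose n, m ≥ 1 and n+m ≤ d. There is a finite nonzero measure ν on the unit sphere such that, for every bounded continuous Ψ,*

$$\lim_{t\to\infty}t^{\frac{m+1}{2}}\,\mathbb E\Big[\Psi\Big(\frac{r_n}{t},\dots,\frac{r_{n+m-1}}{t}\Big);\ \min_{k\in I}\|r_k\|>t\Big]=\int\!\!\int_{\mathcal D_m}\Psi\big(Y_1(y)\theta,\dots,Y_m(y)\theta\big)\,dy\,\nu(d\theta).$$

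*In particular, for a constant 0 < C < ∞ depending on A, r₀, n and m,*

$$\mathbb P\big(\|r_n\|>t,\dots,\|r_{n+m-1}\|>t\big)\sim C\,t^{-(m+1)/2}.$$

*Conditionally on this event, the norms divided by t converge in law to (|Y₁(y)|, …, |Y_m(y)|), with y uniform on 𝒟_m.*

*Proof.* We first insert a continuous cutoff ψ(g) ≥ 0, supported in a small neighborhood of a point of 𝒪. If the point is not in Z, one of the residuals is locally bounded, and the contribution vanishes for large t.

Suppose the point is in Z. Use the basis W = [g, Aᵀg, …, (Aᵀ)^{N−1}g]. The variation δg = (Aᵀ)ʲg gives δG = GSʲ. By Lemma 3.1 with h = m, we may take local coordinates (ξ, g′), where ξᵢ = ηᵢ/η_m for i < m. In these coordinates Z = {ξ = 0}.

Formulas (3.1) and (4.1) give

$$r_{a+j}=r_a-P^{(j)}H_j(\eta)^{-1}f^{(j)},\qquad 1\le j\le m.\tag{4.5}$$

Here P is the product of the last N−a columns of VU⁻¹ with B. The vector f is the product of B̃ with the last N−a entries of L⁻¹Wᵀr₀, and f^{(j)} consists of its first j entries. The quantities r_a, P and f are analytic in g, and Pe₁ ≠ 0. Row a+1 of L⁻¹Wᵀ is gᵀπ(A), so f₁ = ℓ(π). On Z define the vector

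ζ(g′) = −ℓ(π)Pe₁/η_m.

Substitute ξ = Δ_sy with s = t^{−1/m}. The Jacobian is t^{−(m+1)/2}. By (3.2) and (4.5), for almost every y,

t⁻¹r_{a+j} → Y_j(y)ζ(g′).

On the event in question, (4.5) gives σ_min(H_j(η)) ≤ C/t for all j ≤ m. By (3.3), y then lies in a fixed bounded set. The positive level sets of min_j|Y_j| are null, by homogeneity. Dominated convergence therefore gives the limit

$$\int\!\!\int(\psi\tilde\varrho)(0,g')\,\Psi(Y_1\zeta,\dots,Y_m\zeta)\,\mathbf 1\{\|\zeta\|\min_j|Y_j|>1\}\,dy\,dg',$$

where ϱ̃ > 0 is the Gaussian density in the new coordinates.

Points with ζ = 0 contribute nothing. At other points, rescale y by Δ_λ with λᵐ = ‖ζ‖. The limit takes the stated form, with a measure ν_ψ. This measure is the image of ψϱ̃‖ζ‖^{(m+1)/2}dg′ under the map g′ ↦ ζ/‖ζ‖.

Now choose a locally finite partition of unity on 𝒪 made of such cutoffs, and put ν = Σν_ψ. By (4.2), the event is contained in F_ε with ε = 2‖r₀‖/t. The first assertion of Lemma 4.1 shows that ν is finite. The second allows us to interchange the sum and the limit. Lemma 4.2 shows that ν ≠ 0. □

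Below, ≍ means that the ratio lies between positive constants in the relevant limit. The constants may depend on A, r₀ and m.

**Corollary 4.4.** *Let A, r₀ and g be as in Theorem 4.3, and let d > m.*

1. *P(R_m > t) ≍ t^{−(m+1)/2} as t → ∞. Hence, for s > 0, E R_mˢ is finite exactly when s < (m+1)/2.*
2. *If d = N, then P(F_ε) ≍ ε^{(m+1)/2} as ε → 0. The same holds for the cosines of the largest angles between K\*_k and K_k, which govern Lanczos breakdown.*
3. *Let A be diagonalizable. The smallest peak of the CGS residuals φ_k(A)²r₀ attainable with steps of length at most m has tail ≍ t^{−(m+1)/4}.*

*Proof.* Assertion 1 follows from Lemma 2.1 and Theorem 4.3. For assertion 2, the upper bound is Lemma 4.1, and the lower bound follows from Theorem 4.3 and (4.2). Replacing r₀ by A⁻¹r₀ gives the Lanczos version.

For assertion 3, expansion in eigenvectors shows that ‖φ(A)²r₀‖ and ‖φ(A)r₀‖² are comparable, uniformly over polynomials φ. □

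Thus 2×2 steps are the shortest that give BCG a finite mean peak, and the test (2.1) is optimal among them. When d ≥ 5, a finite variance requires steps of length four. For diagonalizable A and d ≥ 3, composite step CGS [5] has an infinite mean peak, whatever test selects its 2×2 steps.

## 5. Convergence in the Mean

We now let A be diagonalizable, with eigenvalues λᵢ and eigenvector matrix X, and we no longer assume d = N. Put

$$\kappa=\frac{\max|\lambda_i|}{\min|\lambda_i|},\qquad \kappa_X=\|X\|\|X^{-1}\|,\qquad \Lambda_k=\min_{\substack{\deg q\le k\\ q(0)=1}}\max_i|q(\lambda_i)|.$$

The classical bound for the kth GMRES residual is κ_XΛ_k‖r₀‖. By conjugate symmetry of the spectrum, the minimizing q may be taken real.

We shall show that two consecutive large residuals force a large Jacobian of certain Hankel determinants. The first lemma shows that this is unlikely. We write ‖x∧y‖ for the area of the parallelogram spanned by x and y.

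**Lemma 5.1.** *Let F₁, F₂ be nonzero real polynomials of degree at most D on ℝᴹ, where D ≥ 1. Let J = ‖∇F₁∧∇F₂‖/|F₁F₂|, evaluated at a standard Gaussian vector. For 0 < θ < 1,*

$$(\mathbb EJ^\theta)^{1/\theta}\le C_\theta M^2D^4\log^2(2D).$$

*Proof.* Normalize so that EF₁² = EF₂² = 1. The Carbery–Wright inequality [3] states that P(|Fᵢ| ≤ α) ≤ CDα^{1/D}, with C absolute. For t ≥ 2, let b = D log(Dt), and let 𝒜 be the event that both |Fᵢ| lie in [e^{−b}, e^b]. That inequality and Markov's give P(𝒜ᶜ) ≤ C/t.

Fix all but two coordinates. By Bézout's theorem, each value of (F₁, F₂) has at most D² preimages with nonzero Jacobian. By the area formula, the integral of |Jacobian|/|F₁F₂| over this slice of 𝒜 is at most D²(4b)². The planar Gaussian density is at most 1/(2π). Summing over pairs of coordinates gives E[J; 𝒜] ≤ 2M²D²b². Hence

P(J > M²D⁴t) ≤ C log²(Dt)/t,

and integration proves the lemma. □

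Fix 1 ≤ n ≤ d−2. Scale A, X and r₀ so that max|λᵢ| = ‖X‖ = ‖X⁻¹r₀‖ = 1. Let μ be the probability measure with mass |(X⁻¹r₀)ᵢ|² at λᵢ, and let ‖·‖_μ be its L² norm. Then

$$\kappa_X^{-1}\|f\|_\mu\le\|f(A)r_0\|\le\|f\|_\mu.\tag{5.1}$$

Let Γ be the norm of the projection of g onto span{Aⁱr₀ : −1 ≤ i ≤ 2n+2}. This space has dimension M ≤ 2n+4. For real Laurent polynomials with these exponents, |ℓ(f)| ≤ Γ‖f‖_μ.

For k = n, n+1, let π_k be the monic multiple of φ_k, and put

e_k = ℓ(φ_k²/z), h_k = ℓ(π_k²).

The number e_k is the error of the BCG approximation to gᵀA⁻¹r₀; see [17]. Let 𝖧_j^{(p)} = det(ℓ(z^{i+l+p}))_{0≤i,l<j}. Taking Schur complements gives

e_k = 𝖧_{k+1}^{(−1)}/𝖧_k^{(1)}, h_k = 𝖧_{k+1}^{(0)}/𝖧_k^{(0)}.

These determinants are nonzero polynomials in g, of degree at most n+2. For p = 1 this follows from Lemma 4.1 when j < d, and from cyclicity when j = d. The other values of p follow on replacing g by (Aᵀ)^{p−1}g. We work off their zero sets.

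When e_k and h_k are differentiated in g, the variations of φ_k and π_k contribute nothing, by orthogonality. Thus

$$\nabla e_k=A^{-1}\varphi_k(A)^2r_0,\qquad \nabla h_k=\pi_k(A)^2r_0.\tag{5.2}$$

Put J_k = ‖∇log|e_k| ∧ ∇log|h_k|‖.

**Lemma 5.2.** *With this scaling,*

$$\min(\|r_n\|,\|r_{n+1}\|)\le\Lambda_{n-1}\big(81\,\kappa_X^4\,\kappa^6\,\Gamma^4J_nJ_{n+1}\big)^{1/3}.$$

*Proof.* Let u and v be the positive multiples of φ_n and φ_{n+1} with ‖u²‖_μ = ‖v²‖_μ = 1. Write Λ = Λ_{n−1}, and define τ by Λ max(u(0), v(0)) = 1/τ. Since ‖u‖_μ and ‖v‖_μ are at most 1, the left side of the lemma is at most τΛ.

Let δ_u be the minimum of ‖(z−λ)u²‖_μ over real λ. It is attained at some λ_u ∈ [−1, 1]. Define δ_v in the same way. We claim that

$$|\ell(u/z)|\le3\Gamma\kappa^2\Lambda\sqrt{\delta_u},\qquad |\ell(v/z)|\le3\Gamma\kappa^2\Lambda\sqrt{\delta_v}.\tag{5.3}$$

By orthogonality, ℓ(u/z) = ℓ(uq̃/z) whenever deg q̃ ≤ n and q̃(0) = 1. Let q attain Λ. If |λ_u| ≥ 1/(2κ), take q̃ = (1 − z/λ_u)q and use

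‖(z−λ_u)u‖²_μ ≤ 2∫|z−λ_u||u|² dμ ≤ 2δ_u.

Otherwise δ_u ≥ 1/(2κ), and we take q̃ = q. Both cases give the first bound in (5.3), and the same argument gives the second.

Next let c be the ratio of the leading coefficients of u and v. Orthogonality gives

ℓ(zuv) = cℓ(v²),

c⁻¹ℓ(u²) = ℓ(u(v − v(0))/z) = u(0)ℓ(v/z) − v(0)ℓ(u/z).

Multiplying these identities eliminates c:

$$\ell(u^2)\,\ell(v^2)=\ell(zuv)\,\big(u(0)\ell(v/z)-v(0)\ell(u/z)\big).\tag{5.4}$$

Since ℓ(uv) = 0, we have ℓ(zuv) = ℓ((z−λ_u)uv). By Cauchy–Schwarz, ‖(z−λ_u)uv‖²_μ ≤ 2δ_u. The same holds with v in place of u, so |ℓ(zuv)| ≤ Γ(2 min(δ_u, δ_v))^{1/2}. Now (5.3) and (5.4) give

$$|\ell(u^2)\ell(v^2)|\le9\Gamma^2\kappa^2\sqrt{\delta_u\delta_v}/\tau.$$

Also ℓ(u²/z) = u(0)ℓ(u/z), and similarly for v. So (5.3) gives

$$|\ell(u^2/z)\,\ell(v^2/z)|\le9\Gamma^2\kappa^4\sqrt{\delta_u\delta_v}/\tau^2.$$

The left side is nonzero, so δ_uδ_v > 0.

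Finally, use ‖x∧y‖ = ‖x‖ min_λ‖y − λx‖, together with (5.1), (5.2) and |z| ≤ 1 on the spectrum. This yields

$$J_n\ge\frac{\kappa_X^{-2}\,\delta_u}{|\ell(u^2/z)\,\ell(u^2)|},\qquad J_{n+1}\ge\frac{\kappa_X^{-2}\,\delta_v}{|\ell(v^2/z)\,\ell(v^2)|}.$$

In the product, δ_uδ_v cancels against the two preceding bounds. We obtain J_nJ_{n+1} ≥ τ³/(81κ_X⁴κ⁶Γ⁴). □

Let r̂_n be r_n if CSBCG computes that residual, and r_{n+1} if CSBCG skips it.

**Theorem 5.3.** *Let A be real, nonsingular and diagonalizable, let r₀ ≠ 0, and let g be standard Gaussian. For 2 ≤ n < d and 0 < s < 3/2,*

$$\big(\mathbb E\|\hat r_n\|^s\big)^{1/s}\le C_s\,n^5\,\kappa^2\,\kappa_X^{7/3}\,\Lambda_{n-2}\,\|r_0\|,$$

*where C_s depends only on s. In contrast, E‖r_n‖ = ∞ for 1 ≤ n < d, and E‖r̂_n‖^{3/2} = ∞ for 1 ≤ n ≤ d−2.*

*Proof.* Put m_k = min(‖r_k‖, ‖r_{k+1}‖), and first let 1 ≤ n ≤ d−2. Choose θ with 2s/3 < θ < 1.

Each of J_n and J_{n+1} is bounded by a sum of four expressions of the kind in Lemma 5.1, with M ≤ 2n+4 and D = n+2. Their L^θ quasi-norms are therefore at most C_θn⁶log²(2n). Every fixed moment norm of Γ is O(√n). Lemma 5.2 and Hölder's inequality give

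$$(\mathbb Em_n^s)^{1/s}\le C_s\,\kappa^2\kappa_X^{4/3}\Lambda_{n-1}\,n^{2/3}\big(n^6\log^2(2n)\big)^{2/3}\le C_s'\,n^5\kappa^2\kappa_X^{7/3}\Lambda_{n-1}\|r_0\|.$$

The last step uses ‖r₀‖ ≥ 1/κ_X. The resulting bound is invariant under our scalings. It also holds for n = d−1, since m_{d−1} = 0.

By (2.1), m_n ≤ ‖r̂_n‖ ≤ max(m_{n−1}, m_n). The upper inequality proves the stated bound. The two infinite moments follow from Theorem 4.3 with m = 1 and m = 2. □

The range s < 3/2 is therefore sharp. We do not claim that the polynomial factor is sharp.

## 6. An Example: Spikes of Width Two

For m = 2 we have

Y₁ = 1/y₀, Y₂ = 1/(y₀ − y₁²), 𝒟₂ = {|y₀| < 1, y₁² < 1 + y₀}.

The area of 𝒟₂ is 8√2/3. The functions Y₁ and Y₂ have opposite signs on the subset where 0 < y₀ < y₁². Its area is

$$2\int_0^1\big(\sqrt{1+y_0}-\sqrt{y_0}\big)\,dy_0=\tfrac83(\sqrt2-1).$$

By Theorem 4.3, the two residuals of a tall spike of width two are asymptotically collinear. Moreover,

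$$\lim_{t\to\infty}\mathbb P\big(r_n^Tr_{n+1}>0\ \big|\ \|r_n\|>t,\ \|r_{n+1}\|>t\big)=\frac1{\sqrt2}.$$

This value is the same for every real nonsingular A, every r₀ ≠ 0, and every step 1 ≤ n ≤ d−2.
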